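# Stochastic Policy Gradient Methods: Elementary Proofs of Global Convergence for Fisher-non-degenerate Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Fatkhullin, Barakat, Kireeva and He (2023) proved that three single-loop policy gradient methods find an $\varepsilon$-optimal policy, up to a parameterization bias, using $\tilde{\mathcal O}(\varepsilon^{-2.5})$ or $\tilde{\mathcal O}(\varepsilon^{-2})$ samples. The shortest earlier proof we know follows from Naskar et al. (2026), who use Ekeland's variational principle to show that every policy in the class already meets these bounds. First, we prove the three theorems at full strength with no variational principle and no limiting sequence, by differentiating one explicit function at its maximum. Second, since neither argument says anything about learning, we prove the same rates when gradient domination holds only along the iterates. This second proof treats the three methods with one error identity and one short induction.

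## 1 Introduction

Policy gradient (PG) methods maximize an expected return $J(\theta)$ that is usually not concave. For Fisher-non-degenerate policies, their global guarantees rest on the gradient domination inequality

$$\|\nabla J(\theta)\|\ \ge\ \kappa\,\big(J^*-J(\theta)-b\big), \tag{1}$$

where $J^*$ is the optimal return and $b$ is a bias caused by the parameterization (Liu et al., 2020; Ding et al., 2022).

From (1), Fatkhullin et al. (2023) derived last-iterate rates of order $T^{-2/5}$ for N-PG-IGT and $T^{-1/2}$ for HARPG and N-HARPG. Their analysis estimates sums of products of momentum weights and carries truncation errors through every recursion. For HARPG it also solves a nonlinear Lyapunov inequality with a case distinction.

Recently, Naskar et al. (2026) observed that a bounded $J$ satisfying (1) on all of $\mathbb R^d$ has $J^*-J\le b$ everywhere. This implies the three theorems. It also shows that, as stated, they certify no improvement over the initial policy. The original analysis proves more, because it applies (1) only at the iterates. We therefore ask:

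> *How little is needed to prove the theorems as stated, and how little to prove the rates when (1) is available only along the iterates?*

### 1.1 Summary of contributions

- We prove the theorems as stated in Appendix A, using a telescoping sum, Cauchy–Schwarz, and the vanishing of a gradient at a maximum. The bound $J^*-J\le b$, and the idea of testing (1) at a poor policy with a small gradient, belong to Naskar et al. Our simplification is in how that policy is found: one maximizer of an explicit function replaces Ekeland's principle and the limit that follows it. The same lines allow the Fisher matrix to degenerate like $1/\|\theta\|$.

- Independently, we prove the three rates with explicit constants, assuming (1) only in expectation at the iterates. Here the initial gap can exceed $b$, so neither short argument applies. The proof unrolls no recursion, handles truncation once, and uses only linear recursions.

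**Table 1.** What each proof needs in addition to (1).

| Proof | Needs (1) | Remaining tools |
|---|---|---|
| Naskar et al. (2026) | on $\mathbb R^d$ | Ekeland's principle, passage to a limit |
| **Appendix A** | on $\mathbb R^d$ | first-order condition at one point |
| Fatkhullin et al. (2023) | at the iterates | ascent and error bounds, several sequence lemmas, nonlinear potential inequality |
| **Appendices B–E** | at the iterates | ascent and error bounds, one induction, linear potential inequality |

### 1.2 Related work

**Consequences of global gradient domination.** The closest results are Theorem 3.5 and Corollary 3.6 of Naskar et al. (2026), which rely on Ekeland (1974). Masiha et al. (2026) use a gradient flow to show that a globally smooth function satisfying a global $\alpha$-PŁ inequality with $\alpha<2$ is constant. Multiplying a bounded function by a decaying weight to create a maximum, as we do, is the classical Phragmén–Lindelöf device.

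**Momentum estimators.** Implicit gradient transport is due to Arnold et al. (2019). Its normalized form, and the Taylor cancellation we use, are due to Cutkosky and Mehta (2020). The randomized Hessian correction appears in Shen et al. (2019), M. Zhang et al. (2020) and Salehkaleybar et al. (2022). Our bound for a normalized step is the usual one from stochastic Frank–Wolfe analysis.

**Potentials and recursions.** Adding a weighted estimation error to the objective follows Cutkosky and Orabona (2019). Fatkhullin et al. (2023) and Cesani et al. (2026) combine such a potential with (1) through case distinctions, which we avoid by Young's inequality. Lemma 3 is a variant of the lemma of Chung (1954).

## 2 Preliminaries

### 2.1 Problem formulation

Consider a Markov decision process with possibly continuous states and actions, rewards $|r|\le r_{\max}$, initial distribution $\rho$ and discount factor $\gamma\in(0,1)$. For policy densities $\pi_\theta(\cdot|s)$ with $\theta\in\mathbb R^d$, write $r_h=r(s_h,a_h)$ and

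$$J(\theta)=\mathbb E_{\rho,\pi_\theta}\sum_{h\ge0}\gamma^hr_h,\qquad J_H(\theta)=\mathbb E_{\rho,\pi_\theta}\sum_{h<H}\gamma^hr_h .$$

Let $V^\theta$ be the value function of $\pi_\theta$. Its advantage function and score are

$$A^\theta(s,a)=r(s,a)+\gamma\,\mathbb E[V^\theta(s')\mid s,a]-V^\theta(s),\qquad \psi_\theta(s,a)=\nabla\log\pi_\theta(a|s).$$

The occupancy measure of a policy $\pi$ is $(1-\gamma)\sum_h\gamma^h\,\mathbb P_{\rho,\pi}((s_h,a_h)\in\cdot)$. The Fisher matrix $F_\rho(\theta)$ is the mean of $\psi_\theta\psi_\theta^\top$ under the occupancy measure of $\pi_\theta$. We fix an optimal policy $\pi^*$ with return $J^*$, and write $\mathbb E_*$ for the mean under its occupancy measure.

### 2.2 Policy gradient and Hessian

For a trajectory $\tau$ of length $H$, put $S_n=\sum_{h<n}\psi_\theta(s_h,a_h)$. The usual estimators of $\nabla J_H$ and $\nabla^2J_H$ are

$$g(\tau,\theta)=\sum_{n=1}^{H}\gamma^{n-1}r_{n-1}S_n,\qquad B(\tau,\theta)=g(\tau,\theta)\,S_H^\top+\nabla_\theta\, g(\tau,\theta).$$

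We write $g(\theta)$ and $B(\theta)$ for their values on a fresh trajectory sampled from $\pi_\theta$.

## 3 Momentum-Based Policy Gradient Algorithms

The three methods share one form. Given step-sizes $\gamma_t$ and momentum parameters $\eta_t\in(0,1]$, put $c_t=(1-\eta_t)/\eta_t$ and $\Delta_t=\theta_t-\theta_{t-1}$. The direction is

$$d_t=(1-\eta_t)d_{t-1}+\eta_tz_t,\qquad
z_t=\begin{cases}g(\theta_t+c_t\Delta_t)&\text{for N-PG-IGT},\\[2pt] g(\theta_t)+c_tB(\theta_{t-1}+q_t\Delta_t)\,\Delta_t&\text{for (N)-HARPG},\end{cases}$$

where $q_t$ is an independent uniform variable on $[0,1]$.

HARPG sets $\theta_{t+1}=\theta_t+\gamma_td_t$. The two normalized methods set $\theta_{t+1}=\theta_t+\gamma_td_t/\|d_t\|$, with $0/0=0$.

All schedules are expressed through

$$\alpha_t=\frac{2}{t+2}$$

and have $\eta_0=1$. We start at $t=0$ with $\theta_{-1}=\theta_0$ and $d_{-1}=0$, so that $d_0=g(\theta_0)$.

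## 4 Global Convergence Analysis

### 4.1 Assumptions

The following are the assumptions of Fatkhullin et al. (2023).

**Assumption 1.** For all $(s,a)$, the map $\theta\mapsto\pi_\theta(a|s)$ is positive and $C^2$, with $\|\psi_\theta\|\le M_g$ and $\|\nabla\psi_\theta\|\le M_h$.

**Assumption 2.** For all $(s,a)$, the map $\theta\mapsto\nabla\psi_\theta(s,a)$ is $l_2$-Lipschitz.

**Assumption 3.** There is $\mu_F>0$ such that $F_\rho(\theta)\succcurlyeq\mu_FI$ for all $\theta\in\mathbb R^d$.

**Assumption 4.** For all $\theta\in\mathbb R^d$, the vector $w_\theta=F_\rho(\theta)^\dagger\nabla J(\theta)$ satisfies
$$\mathbb E_*\big[(A^\theta-(1-\gamma)w_\theta^\top\psi_\theta)^2\big]\le\varepsilon_{\rm bias}.$$

We use the constants

$$\kappa=\frac{\mu_F}{M_g},\qquad b=\frac{\sqrt{\varepsilon_{\rm bias}}}{1-\gamma},\qquad \sigma_g=\frac{r_{\max}M_g}{(1-\gamma)^{3/2}},\qquad \sigma_h=\frac{r_{\max}\sqrt{H^2M_g^4+M_h^2}}{(1-\gamma)^2},$$

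$$L_g=\frac{r_{\max}(M_g^2+M_h)}{(1-\gamma)^2},\qquad \ell=\frac{r_{\max}(HM_g^2+M_h)}{(1-\gamma)^2},\qquad L_h=\frac{2r_{\max}(M_g^3+3M_gM_h+l_2)}{(1-\gamma)^3}.$$

They satisfy $L_g\le\ell\le\sqrt2\,\sigma_h$. Also $\kappa\le M_g$, because $\mu_F\le M_g^2$.

The next lemma is known, and we include its proof in Appendix A.

**Lemma 1** (Ding et al., 2022). *Under Assumptions 1, 3 and 4, inequality (1) holds for every $\theta\in\mathbb R^d$.*

### 4.2 Analysis under the original assumptions

We collect the three theorems to be proved in one statement.

**Theorem 1** (Fatkhullin et al., 2023). *Let Assumptions 1, 3 and 4 hold, and let $T\ge1$ and $H=(1-\gamma)^{-1}\log(T+1)$.*

*(a) If Assumption 2 also holds, N-PG-IGT with $\gamma_t=3\alpha_t/\kappa$ and $\eta_t=\alpha_t^{4/5}$ satisfies*
$$J^*-\mathbb EJ(\theta_T)\le b+\mathcal O\Big(\frac{\sigma_g+L_h}{(T+1)^{2/5}}\Big).$$

*(b) N-HARPG with $\gamma_t=3\alpha_t/\kappa$ and $\eta_t=\alpha_t$ satisfies*
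$$J^*-\mathbb EJ(\theta_T)\le b+\mathcal O\Big(\frac{\sigma_g+L_g+\sigma_h}{(T+1)^{1/2}}\Big).$$

*(c) HARPG satisfies the bound in (b), with $2b$ in place of $b$, when $\eta_t=\alpha_t$, $\gamma_t=\gamma_0\sqrt{\alpha_t}$ and*
$$\gamma_0=\min\Big\{\frac1{8\sqrt6\,(L_g+\sigma_g+D_h\gamma^H)},\ \frac{\sqrt2}{\sqrt3\,\kappa\sigma_g}\Big\},\qquad D_h=L_g\big(1+(1-\gamma)H\big).$$

Each iteration uses at most two trajectories, which gives the sample complexities $\tilde{\mathcal O}(\varepsilon^{-2.5})$ and $\tilde{\mathcal O}(\varepsilon^{-2})$. Appendix A proves Theorem 1 by establishing the following stronger statement, first obtained by Naskar et al. (2026).

**Theorem 2.** *Under Assumptions 1, 3 and 4, $J^*-J(\theta)\le b$ for every $\theta\in\mathbb R^d$.*

Thus Theorem 1 holds with every $\mathcal O(\cdot)$ term equal to zero, for any schedule, horizon and initialization. In particular, the exact expression chosen for $L_h$ is immaterial. The detailed versions of the three theorems in the appendix of Fatkhullin et al. follow as well.

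### 4.3 Analysis under gradient domination along the iterates

We now replace Assumptions 3 and 4 by a weaker condition. In this subsection and in Appendices B–D, $\kappa$ and $b$ denote any constants for which it holds.

**Assumption 5.** There are $\kappa\in(0,M_g]$ and $b\ge0$ such that
$$\mathbb E\|\nabla J(\theta_t)\|\ge\kappa\big(J^*-\mathbb EJ(\theta_t)-b\big)\qquad\text{for }0\le t<T.$$

By Lemma 1, the original assumptions imply Assumption 5. We also need some standard regularity estimates (compare Shen et al., 2019; K. Zhang et al., 2020; Yuan et al., 2022). They are proved in Appendix E.2.

**Proposition 1.** *Under Assumption 1, $J$ is $C^1$ and the following hold on $\mathbb R^d$.*

1. *$\mathbb Eg(\theta)=\nabla J_H(\theta)$ and $\mathbb E\|g(\theta)\|^2\le\sigma_g^2$.*
2. *$\mathbb EB(\theta)=\nabla^2J_H(\theta)$, $\|B(\theta)\|\le\ell$ and $\|\nabla^2J_H\|\le L_g$.*
3. *If Assumption 2 holds, $\nabla^2J_H$ is $L_h$-Lipschitz.*
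4. *Both $\|\nabla J-\nabla J_H\|$ and $M_g|J-J_H|$ are at most $\sigma_ge^{-(1-\gamma)H/2}$.*

In the next two theorems, $T\ge1$ and $H\ge(1-\gamma)^{-1}\log(T+1)$ are integers.

**Theorem 3** (N-PG-IGT and N-HARPG). *Let Assumptions 1 and 5 hold, and let $\gamma_t=\gamma_0\alpha_t$ with $\gamma_0\ge1/\kappa$. Let $\eta_t=\alpha_t^{2p}$, where*

- *for N-PG-IGT, $p=2/5$, $\nu=\sigma_g+L_h\gamma_0^2/2$, and Assumption 2 holds;*
- *for N-HARPG, $p=1/2$ and $\nu=\sigma_g+\ell\gamma_0$.*

*Then*
$$J^*-\mathbb EJ(\theta_T)\le b+\frac{11\gamma_0\nu}{(T+1)^p}+\frac{2L_g\gamma_0^2}{T+1}.$$

**Theorem 4** (HARPG). *Let Assumptions 1 and 5 hold, and let $\eta_t=\alpha_t$ and $\gamma_t=\gamma_0\sqrt{\alpha_t}$ with $0<\gamma_0\le1/(2\ell)$. Then*
$$J^*-\mathbb EJ(\theta_T)\le b+\frac6{\sqrt{T+1}}\Big(\frac1{\kappa^2\gamma_0}+\gamma_0\sigma_g^2\Big).$$

Taking $\gamma_0=3/\kappa$ in Theorem 3 gives the schedules of Theorem 1(a,b). Taking $\gamma_0=\min\{1/(2\ell),1/(\kappa\sigma_g)\}$ in Theorem 4 gives a leading constant $\mathcal O(\sigma_g/\kappa+\sigma_h/\kappa^2)$.

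**Remark 1.** The Lyapunov lemma of Fatkhullin et al. restricts $\gamma_0$ in terms of $L_g+\sigma_h$, and that restriction implies $\gamma_0\le1/(2\ell)$. The sum $L_g+\sigma_g$ in their theorem, reproduced in Theorem 1(c), appears to be a misprint. Theorem 2 covers both readings, while Theorem 4 covers the one with $\sigma_h$.

**Remark 2.** Assumption 5 does not make the initial policy near-optimal. Suppose the first action $a_0\in\{0,1\}$ earns reward $a_0$ and leads to an absorbing state with zero reward. Let $\pi_\theta(1|s)=1/(1+e^{-\theta})$. Then $J(\theta)=1/(1+e^{-\theta})$ and $J^*=1$, and Assumptions 1 and 2 hold with $M_g=1$.

Since $g=a_0(1-J(\theta))\ge0$, N-PG-IGT started at $\theta_0=0$ stays in $[0,\infty)$. There $J'=J(1-J)\ge\frac12(J^*-J)$. So Assumption 5 holds with $\kappa=1/2$ and $b=0$, although the initial gap is $1/2$.

## 5 Concluding Remarks

Under the original assumptions, the three global convergence theorems follow from a first-order condition at a single point. The rates describe the algorithms once gradient domination is required only along their iterates, and they then follow from linear recursions. It would be useful to find broad policy classes for which Assumption 5 can be verified with a small bias.

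# Appendix

## A Proof of Theorems 1 and 2

This appendix is the complete proof of the original theorems. The return $J$ is bounded by $r_{\max}/(1-\gamma)$, and it is differentiable, as Assumption 4 presupposes.

**Proof of Lemma 1.** Sum $\gamma^hA^\theta(s_h,a_h)$ along a trajectory of $\pi^*$ and take expectations. The terms in $V^\theta$ telescope, which gives the identity of Kakade and Langford (2002) on the left below. Cauchy–Schwarz with Assumption 4 gives the first inequality. The bounds $\|\psi_\theta\|\le M_g$ and $\|w_\theta\|\le\|\nabla J(\theta)\|/\mu_F$ give the second:

$$J^*-J(\theta)=\frac{\mathbb E_*[A^\theta]}{1-\gamma}\le b+\mathbb E_*[w_\theta^\top\psi_\theta]\le b+\frac{\|\nabla J(\theta)\|}{\kappa}.\qquad\blacksquare$$

**Proof of Theorem 2.** Suppose that the bounded function $u=J^*-J-b$ is positive somewhere. The function

$$u(\theta)\,\big(1+\|\theta\|^2\big)^{-\kappa/2}$$

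is continuous and vanishes at infinity, so it attains a positive maximum at some $\bar\theta$. Its gradient is zero there, which gives

$$\|\nabla J(\bar\theta)\|=\frac{\|\bar\theta\|}{1+\|\bar\theta\|^2}\,\kappa\,u(\bar\theta)<\kappa\,u(\bar\theta).$$

This contradicts (1). $\blacksquare$

Theorem 1 follows by setting $\theta=\theta_T$ and taking expectations.

**Remark 3.** The same proof works if Assumption 3 is weakened to $F_\rho(\theta)\succcurlyeq\mu_F(1+\|\theta\|^2)^{-1/2}I$. Lemma 1 then holds with $\kappa(1+\|\theta\|^2)^{-1/2}$ in place of $\kappa$, and this still exceeds $\kappa\|\theta\|/(1+\|\theta\|^2)$.

## B Notation and Useful Lemma

The remaining appendices concern Theorems 3 and 4. Since $g$ and $B$ are bounded, each iterate is bounded and all expectations below are finite.

**Removing the truncation.** Put

$$f=J_H,\qquad\zeta=\frac{\sigma_g}{\kappa\sqrt{T+1}},\qquad\delta_t=J^*-b-2\zeta-\mathbb Ef(\theta_t).$$

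Proposition 1(4) and $\kappa\le M_g$ give $\|\nabla J-\nabla f\|\le\kappa\zeta$ and $|J-f|\le\zeta$. With Assumption 5, we obtain

$$\mathbb E\|\nabla f(\theta_t)\|\ge\kappa\delta_t\quad(0\le t<T),\qquad\qquad J^*-\mathbb EJ(\theta_T)\le b+3\zeta+\delta_T. \tag{2}$$

It remains to bound $\delta_T$. No step below depends on the sign of $\delta_t$.

**Estimation error.** Write

$$e_t=d_t-\nabla f(\theta_t),\qquad V_t=\mathbb E\|e_t\|^2,\qquad R_t=\mathbb E\|\theta_{t+1}-\theta_t\|^2.$$

**Lemma 2.** *For HARPG and N-HARPG,*
$$V_t\le(1-\eta_t)^2\big(V_{t-1}+\ell^2R_{t-1}\big)+\eta_t^2\sigma_g^2. \tag{3}$$
*For both normalized methods, with the parameters of Theorem 3,*
$$V_t\le(1-\eta_t)V_{t-1}+\eta_t^2\nu^2. \tag{4}$$

*Proof.* Define the extrapolated gradient $G_t=\nabla f(\theta_t)+c_t\big(\nabla f(\theta_t)-\nabla f(\theta_{t-1})\big)$. For every method,

$$e_t=(1-\eta_t)e_{t-1}+\eta_t(z_t-G_t).$$

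Let $\mathbb E_t$ denote expectation given everything sampled before iteration $t$, and put $m_t=\mathbb E_tz_t-G_t$. Then

$$V_t=\mathbb E\|(1-\eta_t)e_{t-1}+\eta_tm_t\|^2+\eta_t^2\,\mathbb E\|z_t-\mathbb E_tz_t\|^2. \tag{5}$$

For the normalized methods, $t(t+2)\le(t+1)^2$ also gives

$$(1-\eta_t)\|\Delta_t\|^2\le(1-\alpha_t)\gamma_0^2\alpha_{t-1}^2\le\gamma_0^2\alpha_t^2. \tag{6}$$

*(N)-HARPG.* Averaging $\nabla^2f(\theta_{t-1}+q_t\Delta_t)\Delta_t$ over $q_t$ yields $\nabla f(\theta_t)-\nabla f(\theta_{t-1})$, so $m_t=0$. The two summands of $z_t$ are conditionally independent, with variances at most $\sigma_g^2$ and $c_t^2\ell^2\|\Delta_t\|^2$. Thus (5) gives (3). For N-HARPG, (3) and (6) give (4), since $\eta_t=\alpha_t$.

*N-PG-IGT.* Here
$$m_t=\big[\nabla f(\theta_t+c_t\Delta_t)-\nabla f(\theta_t)\big]+c_t\big[\nabla f(\theta_t-\Delta_t)-\nabla f(\theta_t)\big].$$
The linear Taylor terms at $\theta_t$ cancel. Using $c_t^2+c_t=(1-\eta_t)/\eta_t^2$, then (6), then $\alpha_t^2=\eta_t^{5/2}$, we get
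$$\|m_t\|\le\frac{L_h}2(c_t^2+c_t)\|\Delta_t\|^2\le\frac{L_h\gamma_0^2}2\sqrt{\eta_t}.$$
By convexity, the first term of (5) is at most $(1-\eta_t)V_{t-1}+\eta_t\mathbb E\|m_t\|^2$. The second is at most $\eta_t^2\sigma_g^2$. This gives (4). $\blacksquare$

## C Proof of Theorem 3 (N-PG-IGT and N-HARPG)

Apply Lemma 3 (Appendix E.1) to (4), with $x_{t+1}=V_t$ and $\beta_t=\nu^2\eta_t$. It gives $V_t\le2\nu^2\alpha_t^{2p}$.

By Cauchy–Schwarz and the triangle inequality,

$$\Big\langle\nabla f(\theta_t),\frac{d_t}{\|d_t\|}\Big\rangle\ge\|d_t\|-\|e_t\|\ge\|\nabla f(\theta_t)\|-2\|e_t\|.$$

Since $\gamma_t\ge\alpha_t/\kappa$, (2) gives $\gamma_t\mathbb E\|\nabla f(\theta_t)\|\ge\alpha_t\delta_t$. Smoothness of $f$ and $\mathbb E\|e_t\|\le\sqrt{V_t}$ therefore yield

$$\delta_{t+1}\le(1-\alpha_t)\delta_t+\alpha_t\Big(2\sqrt2\,\gamma_0\nu\,\alpha_t^p+\tfrac12L_g\gamma_0^2\,\alpha_t\Big).$$

A second application of Lemma 3, with $\alpha_{T-1}=2/(T+1)$, gives

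$$\delta_T\le\frac{8\gamma_0\nu}{(T+1)^p}+\frac{2L_g\gamma_0^2}{T+1}.$$

The theorem follows from (2) and $\zeta\le\gamma_0\nu(T+1)^{-p}$. $\blacksquare$

## D Proof of Theorem 4 (HARPG)

We have $2\langle\nabla f(\theta_t),d_t\rangle=\|\nabla f(\theta_t)\|^2+\|d_t\|^2-\|e_t\|^2$ and $L_g\gamma_t\le\frac12$. Hence smoothness gives

$$\delta_{t+1}\le\delta_t-\frac{\gamma_t}2\mathbb E\|\nabla f(\theta_t)\|^2+\frac{\gamma_t}2V_t-\frac{R_t}{4\gamma_t}.$$

To keep the recursion linear, we apply Young's inequality before using (2):

$$\frac{\gamma_t}2\mathbb E\|\nabla f(\theta_t)\|^2\ge\frac{\alpha_t}\kappa\mathbb E\|\nabla f(\theta_t)\|-\frac{\alpha_t^2}{2\kappa^2\gamma_t}\ge\alpha_t\delta_t-\frac{\alpha_t^{3/2}}{2\kappa^2\gamma_0}.$$

For $t\ge-1$, put $\lambda_t=\gamma_0/\sqrt{\alpha_t}$ and $\Lambda_{t+1}=\delta_{t+1}+\lambda_t(V_t+\ell^2R_t)$. For $t\ge0$ we have $\gamma_t=\alpha_t\lambda_t$, and the condition $\gamma_0\le1/(2\ell)$ says that $\lambda_t\ell^2\le1/(4\gamma_t)$. The terms in $R_t$ can therefore be dropped:

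$$\Lambda_{t+1}\le(1-\alpha_t)\delta_t+\lambda_t\Big(1+\frac{\alpha_t}2\Big)V_t+\frac{\alpha_t^{3/2}}{2\kappa^2\gamma_0}.$$

Now insert (3). Since

$$\lambda_t\Big(1+\frac{\alpha_t}2\Big)(1-\alpha_t)\le\lambda_t\Big(1-\frac{\alpha_t}2\Big)\le\lambda_t\sqrt{1-\frac{\alpha_t}2}=\lambda_{t-1},$$

we obtain

$$\Lambda_{t+1}\le(1-\alpha_t)\Lambda_t+\frac{\alpha_t^{3/2}}2\Big(\frac1{\kappa^2\gamma_0}+3\gamma_0\sigma_g^2\Big).$$

Lemma 3 gives

$$\delta_T\le\Lambda_T\le\sqrt{\frac2{T+1}}\,\Big(\frac1{\kappa^2\gamma_0}+3\gamma_0\sigma_g^2\Big).$$

The theorem follows from (2), because $2\sigma_g/\kappa\le1/(\kappa^2\gamma_0)+\gamma_0\sigma_g^2$ and $3\sqrt2+\frac32<6$. $\blacksquare$

## E Technical Lemmas

### E.1 Solving the recursions

**Lemma 3.** *Let $\alpha_t\le\eta_t\le1$, and let $\beta_t\ge0$ be such that $(t+2)\beta_t$ is nondecreasing. If real numbers $x_t$ satisfy*
$$x_{t+1}\le(1-\eta_t)x_t+\eta_t\beta_t\qquad(0\le t<T),$$
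*then $x_{t+1}\le2\beta_t$ for $0\le t<T$.*

The condition on $\beta_t$ holds for any nonnegative combination of powers $\alpha_t^q$ with $q\in[0,1]$.

*Proof.* The case $t=0$ holds because $\eta_0=1$. For $t\ge1$ we have $1-\eta_t\le(1-\eta_t/2)^2$ and $(1-\eta_t/2)\beta_{t-1}\le\frac{t+1}{t+2}\beta_{t-1}\le\beta_t$. By induction,

$$x_{t+1}\le2(1-\eta_t/2)\beta_t+\eta_t\beta_t=2\beta_t.\qquad\blacksquare$$

### E.2 Proof of Proposition 1

Let $p_n$ be the density of the first $n$ state-action pairs, and let $K_n=\nabla S_n$. Then

$$J_H=\sum_{n=1}^H\gamma^{n-1}\!\int r_{n-1}\,p_n,\qquad\nabla p_n=p_nS_n,\qquad\nabla^2p_n=p_n(S_nS_n^\top+K_n).$$

Differentiation under the integral is justified by $p_n(\theta')\le e^{nM_g\|\theta'-\theta\|}p_n(\theta)$. The scores are bounded martingale differences, so

$$\|S_n\|\le nM_g,\qquad\mathbb E\|S_n\|^2\le nM_g^2,\qquad\|K_n\|\le nM_h.$$

For every integer $k\ge0$, Cauchy–Schwarz gives

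$$r_{\max}M_g\sum_{n>k}\gamma^{n-1}\sqrt n\ \le\ \sigma_g\,\gamma^k\sqrt{1+(1-\gamma)k}\ \le\ \sigma_g\,e^{-(1-\gamma)k/2}. \tag{7}$$

*Item 1.* Differentiating $J_H$ gives $\nabla J_H=\mathbb Eg$. Minkowski's inequality and (7) with $k=0$ bound the second moment.

*Item 2.* Differentiating $\int g\,p_H$ gives $\nabla^2J_H=\mathbb EB$. Since $\sum_nn\gamma^{n-1}=(1-\gamma)^{-2}$, we have $\|g\|\le r_{\max}M_g(1-\gamma)^{-2}$ and $\|\nabla g\|\le r_{\max}M_h(1-\gamma)^{-2}$. Hence $\|B\|\le\ell$. Likewise, $\int\|\nabla^2p_n\|\le n(M_g^2+M_h)$ gives $\|\nabla^2J_H\|\le L_g$.

*Item 3.* Along a unit-speed segment in $\theta$, the matrix $\nabla^2p_n$ is Lipschitz for each trajectory. Almost everywhere, its derivative has norm at most
$$p_n\big(\|S_n\|^3+3\|S_n\|\|K_n\|+nl_2\big).$$
The integral of this bound over trajectories is at most $n^2(M_g^3+3M_gM_h+l_2)$. Integrate along the segment and use $\sum_nn^2\gamma^{n-1}\le2(1-\gamma)^{-3}$.

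*Item 4.* By (7), the differentiated series for $J$ converges uniformly. So $J$ is $C^1$, and (7) with $k=H$ bounds $\|\nabla J-\nabla J_H\|$. Finally,
$$M_g|J-J_H|\le\frac{M_gr_{\max}\gamma^H}{1-\gamma}\le\sigma_ge^{-(1-\gamma)H}.\qquad\blacksquare$$
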